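# Gaussian Database Alignment with Limited Independence Between Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Cullina and Kiyavash showed that two Gaussian databases of $n$ independent users can be aligned exactly once the mutual information between matched rows is $2\log n+\omega(1)$. We determine how far the independence of the users can be relaxed. For every fixed $k\ge2$ and every covariance, we find the threshold for $k$-wise independent users. Their MAP algorithm attains it, and below it we construct a law on which every algorithm fails. For weakly correlated features the threshold is $(2+\frac1{k-1})\log n$. Their theorem stays true under $\Omega(\log n)$-wise independence and is false under $o(\log n/\log\log n)$-wise independence. When only the laws of pairs of rows are prescribed, and no single feature dominates, no algorithm has a better threshold than the pairwise likelihood ratio test.

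## 1 Introduction

Two data holders keep records of the same $n$ users. Each record is a Gaussian vector, and the two records of a user are correlated in a known way, but the holders share no identifiers. Aligning the databases means finding out which records belong together. An analyst must do this to merge the two sources, and an attacker must do it to deanonymize one of them.

Dai, Cullina and Kiyavash [1] analyzed two algorithms for this task. MAP estimation recovers the whole alignment when the mutual information between matched records is at least $2\log n+\omega(1)$, and their converse shows that the constant 2 cannot be lowered. A threshold test, which examines one pair of records at a time, is cheaper and has weaker guarantees. The two analyses rest on different assumptions. That of the threshold test uses only the joint law of two records. That of MAP estimation uses the independence of all $n$ users.

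We ask how far this last hypothesis can be weakened, and whether the threshold test can be beaten without it. A wrong matching differs from the true one along cycles. On a long cycle, $k$-wise independence controls only $k$ users at a time, and $k$ consecutive users span $k$ true pairs but only $k-1$ false ones. The missing pair determines the loss exactly. We show that a long cycle with two indistinguishable matchings can be inserted, with no change to the law of any $k$ users, as soon as its pieces would be common among independent users.

Cullina, Mittal and Kiyavash [2] treated alignment over finite alphabets. For Gaussian features, [3] obtained the sufficient constant $3+2\sqrt2$ for the threshold test, and [4, 5] described the role of the dimension. Recent work covers several databases [6] and unknown covariances [7]. In all of these the users are independent given the model parameters. Takbiri et al. [8] showed, in a different matching model, that dependence between users can help an attacker. Our question is how much it can hinder one.

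Limited independence is known to move thresholds in random graphs and percolation [9, 10]. We borrow from Alon, Goldreich and Mansour [11] the idea of repairing nearly correct marginals with low-order terms. To make that repair possible for rare configurations of continuous variables, we first apply a truncation.

## 2 Model

**Notation.** Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. We write $Z_T=(Z_u)_{u\in T}$, and $R_T$ for the corresponding marginal of a measure $R$. The symbol $\preceq$ denotes the positive semidefinite order. All parameters may depend on $n$ unless called fixed.

### 2.1 General problem formulation

We use the canonical form of [1]. A user is a pair of rows $Z=(X,Y)\in\mathbb R^d\times\mathbb R^d$ with law $P$. Under $P$, the pairs $(X_i,Y_i)$ are independent standard bivariate normals with correlations $\rho_i\in(0,1)$. Let $\Sigma$ be the covariance matrix of $P$ and $p$ its density, and put
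$$G(x,y)=\log\frac{p(x,y)}{p_X(x)p_Y(y)}.$$

The users $Z_1,\dots,Z_n$ have a joint law $\mu$. Database $\mathbf A$ lists their first rows and $\mathbf B$ lists their second rows, in independent uniformly random orders. The task is to recover the matching $M$ between the two lists. The model of [1] is $\mu=P^n$. We consider three classes containing it.

- $\mathcal K_k$, for $k\ge2$: any $k$ distinct users have law $P^k$.
- $\mathcal R$: any two of the $2n$ rows have the same joint law as under $P^n$.
- $\mathcal S$: each user has law $P$, and each database separately has independent rows.

Thus $\mathcal K_{k+1}\subseteq\mathcal K_k\subseteq\mathcal R$. A sequence of laws $\mu$ is *unalignable* if every estimator, even one that knows $\mu$, returns $M$ with probability $o(1)$.

### 2.2 Correlation measures

Let $a_i=\operatorname{artanh}\rho_i$ and $f=\log\cosh$. The mutual information between $X$ and $Y$ is $I=\sum_i f(a_i)$. With $\theta=1-1/k$, define
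$$E_k=\sum_{i}\ \min_{0\le b\le a_i}\big[f(a_i-b)+\theta f(b)\big].$$
Lemma 4.2 expresses $E_k$ as a relative entropy plus $\theta$ times a mutual information. The same trade-off underlies the dependence measure of Lapidoth and Pfister [12]. For the threshold test, define
$$\psi(s)=-\log\mathbb E_P e^{-sG}=sI+\frac12\sum_i\log(1-s^2\rho_i^2),\qquad F=\max_{0\le s\le1}\frac{\psi(s)}{1+s}.$$

These quantities satisfy
$$E_k\ge\frac{k-1}{2k-1}\,I,\qquad F\ge(3-2\sqrt2)\,I. \tag{1}$$
Indeed, $f(x)/x^2$ decreases on $(0,\infty)$, so $\sqrt f$ is subadditive there. Cauchy–Schwarz then gives $f(a)\le(1+1/\theta)[f(a-b)+\theta f(b)]$. Concavity of the logarithm gives $\psi(s)\ge s(1-s)I$, and we take $s=\sqrt2-1$. When $\max_i\rho_i\to0$, Taylor expansion shows that both bounds in (1) are equalities up to a factor $1+o(1)$.

## 3 Results

**MAP estimation.** We keep this name for the algorithm of [1], which finds a perfect matching of maximum total weight $G$. It needs no knowledge of $k$ or $\mu$.

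**Theorem 1 (Achievability).** *For $2\le k\le n$ and every $\mu\in\mathcal K_k$, the MAP algorithm fails with probability at most*
$$\sum_{\ell=2}^k\big(ne^{-I/2}\big)^\ell+\big(ne^{-E_k}\big)^k.$$
*This is $o(1)$ if $\min\{I/2,E_k\}\ge\log n+\omega(1)$, and hence if $I\ge(2+\frac1{k-1})\log n+\omega(1)$.*

**Theorem 2 (Converse).** *Fix $\varepsilon\in(0,1)$.*

*(a) For fixed $k\ge2$ and any correlations with $\min\{I/2,E_k\}\le(1-\varepsilon)\log n$, the class $\mathcal K_k$ contains an unalignable law.*

*(b) If $2\le k=o(\log n/\log\log n)$, there are equal correlations with $I=(2+\frac{1-\varepsilon}{k-1})\log n$ for which $\mathcal K_k$ contains an unalignable law.*

So the condition $I\ge2\log n+\omega(1)$ of [1] remains sufficient for $k=\Omega(\log n)$, and is insufficient for $k=o(\log n/\log\log n)$. We leave the range in between open.

The loss depends on the dimension. From $x-\log2\le f(x)\le x$ for $x\ge0$, we get $E_k\ge I/2-2d\log2$. When $d=o(\log n)$, pairwise independent users therefore already have threshold $(2+o(1))\log n$.

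**Binary hypothesis testing.** The threshold test returns all pairs of rows with $G\ge\log n$. The next statement is a standard Chernoff bound, and its consequence that $I\ge(3+2\sqrt2)\log n+\omega(1)$ suffices is in [3]. Our contribution is the converse.

**Theorem 3 (Achievability).** *If $F\ge\log n+\omega(1)$, the threshold test returns $M$ with probability $1-o(1)$, uniformly over $\mu\in\mathcal R$.*

**Theorem 4 (Converse).** *Fix $\varepsilon\in(0,1)$. If $F\le(1-\varepsilon)\log n$ and $\max_i f(a_i)=o(\log n)$, then $\mathcal R$ contains an unalignable law.*

For equal correlations, the second condition follows from the first whenever $d\to\infty$. Unlike the converse for tests in [1], Theorem 4 applies to all algorithms.

**Arbitrary coupling.** If unmatched rows may be dependent, no amount of mutual information is enough by itself.

**Theorem 5.** *If all $\rho_i\le2/3$, then $\mathcal S$ contains an unalignable law, whatever $d$ is. If all $\rho_i$ equal a fixed $\rho>2/3$ and $d=\omega(\log n)$, the MAP algorithm succeeds with probability $1-o(1)$, uniformly over $\mathcal S$.*

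For equal correlations tending to zero, the results are as follows.

| Assumption | Threshold for $I/\log n$ | Attained by |
|---|---|---|
| Independent users [1] | $2$ | MAP |
| $\mathcal K_k$ | $2+1/(k-1)$ | MAP |
| $\mathcal R$ | $3+2\sqrt2$ | Threshold test |
| $\mathcal S$ | $\infty$ | None |

## 4 MAP estimation

**Matching algorithm.** Call a cycle of $\ell\ge2$ distinct users, numbered by $\mathbb Z_\ell$, *augmenting* if
$$\sum_j G(X_{j+1},Y_j)\ge\sum_jG(X_j,Y_j). \tag{2}$$
From here on, subscripts on $X$ and $Y$ refer to users. If no cycle is augmenting, then $M$ is the unique matching of maximum weight.

### 4.1 Achievability analysis

Short cycles are handled by the bound of [1]. For long cycles, Lemma 4.2 supplies a change of measure, and Lemma 4.3 uses it to find $k$ users on which an unlikely event has occurred.

**Lemma 4.1** ([1, Lemmas 4.1–4.4]). *A given cycle of $\ell$ independent users is augmenting with probability at most $e^{-\ell I/2}$.*

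Let $b_i$ be the minimizer in the definition of $E_k$. It lies in $(0,a_i)$ and solves $\tanh(a_i-b_i)=\theta\tanh b_i$. Let $Q$ be the centered Gaussian law of one user whose coordinates are independent, with covariance matrices
$$v_i\begin{pmatrix}1&r_i\\ r_i&1\end{pmatrix},\qquad r_i=\tanh b_i,\qquad v_i=\frac{1-\rho_i^2}{1-\rho_ir_i}.$$
Write $q$ for its density and $\Sigma_Q$ for its covariance. Put $G_Q=\log(q/(q_Xq_Y))$, $I_Q=\sum_if(b_i)$ and $D_Q=D(Q\|P)$.

**Lemma 4.2.** *We have $\Sigma_Q\preceq2\Sigma$, $D_Q+\theta I_Q=E_k$, and, at every point,*
$$\log(q/p)+\theta G_Q=E_k. \tag{3}$$

*Proof.* It suffices to treat $d=1$. Since $(\rho-r)/(1-\rho r)=\tanh(a-b)=\theta r$,
$$\Sigma^{-1}\Sigma_Q=\begin{pmatrix}1&-\theta r\\-\theta r&1\end{pmatrix}.$$
The eigenvalues are $1\pm\theta r$. Thus $\Sigma_Q\preceq2\Sigma$ and $D_Q=-\frac12\log(1-\theta^2r^2)=f(a-b)$.

The same identity reads $(1+\theta)\Sigma_Q^{-1}=\Sigma^{-1}+(\theta/v)\mathrm{Id}$. So the quadratic terms on the left of (3) cancel. The remaining constant equals its mean under $Q$, which is $D_Q+\theta I_Q=E_k$. ∎

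For an ordered list of $k$ distinct users, put
$$W=\sum_{j=1}^k\log\frac qp(X_j,Y_j)+\sum_{j=1}^{k-1}G_Q(X_{j+1},Y_j).$$

**Lemma 4.3.** *Under $P^k$, $\Pr[W\ge kE_k]\le e^{-kE_k}$. Every augmenting cycle of length $\ell>k$ contains $k$ consecutive users with $W\ge kE_k$.*

*Proof.* Consider the Markov chain $X_1,Y_1,X_2,\dots,Y_k$ whose consecutive pairs have law $Q$. Its density relative to $P^k$ is $e^W$. Hence $\mathbb Ee^W=1$, and Markov's inequality gives the first claim.

By (3), $(1+\theta)G_Q-G$ is a function of $x$ plus a function of $y$. Such terms cancel in (2), so an augmenting cycle satisfies (2) with $G_Q$ in place of $G$. Sum $W$ over the $\ell$ windows of $k$ consecutive users. By (3) and $k\theta=k-1$, the total is
$$\ell kE_k+(k-1)\sum_j\big[G_Q(X_{j+1},Y_j)-G_Q(X_j,Y_j)\big]\ge\ell kE_k.$$
Some window therefore has $W\ge kE_k$. ∎

*Proof of Theorem 1.* Apply Lemma 4.1 to the at most $n^\ell$ cycles of each length $\ell\le k$, and Lemma 4.3 to the at most $n^k$ lists of $k$ users. Each event involves at most $k$ users, so its probability is the same under $\mu$ as under $P^n$. A union bound and (1) finish the proof. ∎

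### 4.2 Converse analysis

Lemma 4.4 identifies configurations that no estimator can resolve. Lemmas 4.5–4.7 insert them into a population while preserving the required marginals exactly. We then exhibit Gaussian configurations to which this applies.

**Definition 4.1.** A measure on $\ell\ge2$ users is *ambiguous* if it is invariant under the involution
$$\Phi:(X_j,Y_j)_{j\in\mathbb Z_\ell}\mapsto(X_{1-j},Y_{-j})_{j\in\mathbb Z_\ell}.$$

**Lemma 4.4.** *Suppose that $N$ disjoint tuples of users have ambiguous laws and are independent of each other and of the remaining users. Then any estimator succeeds with probability at most $2^{-N}$.*

*Proof.* Apply $\Phi$ to any subset of the tuples, letting each row keep its position in its database. This preserves the joint law of the users and their positions, and leaves $(\mathbf A,\mathbf B)$ unchanged. The $2^N$ subsets turn $M$ into $2^N$ distinct matchings. The estimator returns each of them with the same probability. ∎

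For the rest of this section assume $k,\ell=o(\log n/\log\log n)$, take $n$ large, and put $m=\lfloor n/\log n\rfloor$. Expectations are over independent users with law $P$. We use the truncated Hoeffding expansion
$$g^{\le k}=\sum_{|S|\le k}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[g\mid Z_T]. \tag{4}$$
It satisfies $\mathbb E[g^{\le k}\mid Z_S]=\mathbb E[g\mid Z_S]$ whenever $|S|\le k$.

**Definition 4.2.** A function $g$ of $\ell$ users is *light* if, for some fixed $\delta\in(0,1)$ and some $\kappa=n^{o(1)}$,
$$\mathbb E|g|\le\kappa,\qquad \mathbb E\big[\,|g|\;\big|\;Z_T\big]\le\kappa\, n^{|T|-\delta}\quad\text{for all nonempty }T\subseteq\mathbb Z_\ell.$$
Let $\bar g(Z_1,\dots,Z_m)$ be the average of $g(Z_\iota)=g(Z_{\iota(0)},\dots,Z_{\iota(\ell-1)})$ over all injections $\iota:\mathbb Z_\ell\to[m]$.

The function $\bar g$ can be very large on exceptional inputs, so it cannot simply be subtracted from a density. The next lemma replaces it by a bounded function.

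**Lemma 4.5.** *If $g$ is light with mean $w$, there is a function $h$ of $m$ users such that $|h-w|\le1$ and $\mathbb E[h\mid Z_S]=\mathbb E[\bar g\mid Z_S]$ for all $|S|\le k$.*

*Proof.* Since $g-w$ is also light, assume $w=0$. Fix $S$ with $|S|\le k$ and let $t=2\lceil4k/\delta\rceil$. For independent uniform injections $\iota_1,\dots,\iota_t$,
$$\mathbb E[\bar g^{\,t}\mid Z_S]=\mathbb E\Big[\prod_{j=1}^t g(Z_{\iota_j})\ \Big|\ Z_S\Big].$$
A choice of injections contributes zero if some image is disjoint from $S$ and from all other images.

Any other choice can be reordered so that at least $t/2$ images meet $S$ or an earlier image. To see this, explore the intersection graph of $S$ and the images component by component, starting from $S$. Only the first image of each later component fails the requirement, and each such component has at least two images.

There are at most $(2t)^t$ choices of an order and of $t/2$ designated indices. Fix one, and let $O_j$ be the union of $S$ and the images before the $j$-th. Then $|O_j|\le k+t\ell\le\log^2n$. Condition on the earlier injections and on $Z_{O_j}$. The probability that $\iota_j^{-1}(O_j)=T$ is at most $(|O_j|/m)^{|T|}$. So the conditional mean of $|g(Z_{\iota_j})|\,\mathbf 1\{\iota_j\text{ meets }O_j\}$ is at most
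$$\sum_{T\ne\emptyset}\Big(\frac{|O_j|}m\Big)^{|T|}\kappa n^{|T|-\delta}\le\kappa n^{-\delta}(2\log^3n)^\ell=n^{-\delta+o(1)}.$$
Without the indicator, the conditional mean is at most $n^{o(1)}$. Integrating the factors from last to first gives, uniformly in $S$ and $Z_S$,
$$\mathbb E[\bar g^{\,t}\mid Z_S]\le(2t)^t\,n^{-(\delta/2-o(1))t}\le n^{-2k}.$$

Let $\tilde g=\bar g\,\mathbf 1\{|\bar g|>1/2\}$. Then $|\tilde g|\le2^t\bar g^{\,t}$. By (4) and $t=O(k)$,
$$|\tilde g^{\le k}|\le(m+1)^k\,2^{k+t}\,n^{-2k}\le\tfrac12.$$
The function $h=\bar g-\tilde g+\tilde g^{\le k}$ has the required properties. ∎

**Lemma 4.6.** *Let $R'$ be a nonnegative ambiguous measure on $\ell$ users with mass $w\in[\frac12,1]$, and let $g$ be light. If $R'$ and the signed measure $gP^\ell$ have equal marginals on every set of at most $k$ users, then $\mathcal K_k$ contains an unalignable law. If they have equal marginals on every set of at most two rows, then $\mathcal R$ contains one.*

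*Proof.* In both cases $g$ has mean $w$. Take $h$ from Lemma 4.5, with $k=2$ in the second case.

For a signed measure $\gamma$ on $\ell$ users, define a measure $\operatorname{Pl}(\gamma)$ on $m$ users as follows. Place $\gamma$ along a uniform injection, and give the other users independent laws $P$. In particular, $\operatorname{Pl}(gP^\ell)=\bar gP^m$. Set
$$\nu=\tfrac12\operatorname{Pl}(R')+(1-h/2)\,P^m.$$
Since $h\le2$ and $\mathbb Eh=w$, both terms are nonnegative and $\nu$ is a probability measure.

On any $k$ users, $\nu-P^m$ has the same marginal as $\frac12\operatorname{Pl}(R'-gP^\ell)$. For every injection, the latter vanishes on the sets of users or rows named in the hypothesis. Thus $\nu$ has exactly the required marginals.

Let $\mu$ consist of $\lfloor n/m\rfloor$ independent blocks with law $\nu$, with any remaining users drawn independently from $P$. It belongs to the required class. Each block independently comes from the first term of $\nu$ with probability $w/2\ge1/4$. Condition on which blocks do so and on their injections, and apply Lemma 4.4. After averaging, the success probability is at most $(7/8)^{\lfloor n/m\rfloor}=o(1)$. ∎

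**Lemma 4.7.** *Let $R$ be an ambiguous probability law with density $\varphi$ relative to $P^\ell$, and let $\varphi_T=\mathbb E[\varphi\mid Z_T]$. Suppose that, for some fixed $\delta\in(0,1)$, the event*
$$\mathcal G=\big\{\varphi_T\le n^{|T|-\delta}\text{ whenever }1\le|T|\le k\big\}$$
*has $R$-probability $1-o(1)$. Then $\mathcal K_k$ contains an unalignable law.*

*Proof.* Restrict $R$ to $\mathcal G\cap\Phi(\mathcal G)$. The resulting measure $R'$ is ambiguous and has mass $1-o(1)$. Its density $\varphi'$ satisfies $\varphi'_\emptyset\le1$ and $\varphi'_S\le n^{|S|-\delta}$ for $1\le|S|\le k$.

Take $g=(\varphi')^{\le k}$, which has the marginals required by Lemma 4.6. It is a sum of at most $3^\ell=n^{o(1)}$ terms $\pm\varphi'_S$ with $|S|\le k$. Since $\mathbb E[\varphi'_S\mid Z_T]=\varphi'_{S\cap T}$, it is light. ∎

We now define the *cycle law* on $\ell\ge3$ users. Independently for each coordinate $i$, take the vector $V$ of Lemma A.2 with $L=2\ell$ and $r=r_i$. Let the $i$-th coordinates of $X_j$ and $Y_j$ be $\sqrt{v_i}\,V_{2j}$ and $\sqrt{v_i}\,V_{2j+1}$.

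The resulting law $R$ is ambiguous, because $\Phi$ is the reflection $V_j\mapsto V_{2-j}$. Every user has law $Q$. Let $T$ be a set of $t$ users, and let $S\subseteq\mathbb Z_L$ consist of their $2t$ positions. Then
$$D(R_T\|P^t)=tD_Q+D(R_T\|Q^t)=tD_Q-tI_Q-\frac12\sum_i\log\det\Gamma^{(i)}_S, \tag{5}$$
where $\Gamma^{(i)}_S$ is the covariance of $V_S$ in coordinate $i$.

*Proof of Theorem 2(a).* It suffices to find a nondegenerate centered Gaussian ambiguous law $R$, with $\ell$ bounded, in which each user has covariance $\preceq2\Sigma$ and
$$D(R_T\|P^t)\le t(1-\varepsilon/2)\log n\qquad\text{whenever }1\le t=|T|\le k. \tag{6}$$
Indeed, by Cauchy–Schwarz, the covariance of $R_T$ is then at most $2k$ times that of $P^t$. Apply Lemma A.1 with $x=\frac\varepsilon4\log n$ to each of the boundedly many sets $T$. This verifies the hypothesis of Lemma 4.7 with $\delta=\varepsilon/4$.

Suppose first that $E_k\le(1-\varepsilon)\log n$. Fix $N$ with $2k/\log N\le\varepsilon/4$, and use the cycle law with $\ell=kN$. By (5) and Lemma A.2(i),
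$$D(R_T\|P^t)\le tD_Q+(t-1+\varepsilon/4)I_Q\le t(1+\varepsilon/2)E_k.$$
The last step uses $t-1\le t\theta$ and $I_Q\le2E_k$. This gives (6).

Suppose instead that $I/2\le(1-\varepsilon)\log n$, and take $\ell=2$. Under $P^2$, the variables $Z_\pm=(Z_0\pm Z_1)/\sqrt2$ are independent with law $P$. Define $R$ by changing only the law of $Z_-$: all its entries become independent centered normals, with variance $1-\rho_i^2$ in coordinate $i$.

Exchanging $X_0$ and $X_1$ preserves $R$, so $R$ is ambiguous. The eigenvalues of its covariance relative to that of $P^2$ are $1$ and $1\pm\rho_i$. This gives the covariance bound and $D(R\|P^2)=I$. The two users have equal marginals, so superadditivity of relative entropy gives $D(R_{\{j\}}\|P)\le I/2$. Again (6) holds. ∎

*Proof of Theorem 2(b).* Use equal correlations with the stated value of $I$, and the cycle law with $\ell=k+1$. Hold $n$ fixed and let $d\to\infty$. Then $\rho_i\to0$ and $b_i/a_i\to1/(1+\theta)$, so
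$$E_k\to\Big(1-\frac\varepsilon{2k-1}\Big)\log n,\qquad I_Q\to\frac I{(1+\theta)^2}\ge\frac12\log n.$$

Let $T$ consist of $t\le k$ users forming $j\ge1$ maximal arcs of the cycle. Its positions contain $2t-j$ adjacent pairs. By (5) and Lemma A.2(ii), up to an error vanishing as $d\to\infty$,
$$D(R_T\|P^t)=tD_Q+(t-j)I_Q=tE_k-(j-t/k)I_Q.$$
Since $j\ge t/k$, the limit is at most $(t-j\varepsilon/2)\log n$.

For each $n$, choose $d$ so large that all these divergences are at most $(t-j\varepsilon/3)\log n$. Require also that the covariance of $R$ be at most twice that of $P^\ell$. This is possible because, coordinate by coordinate, both tend to the identity. Lemma A.1 with $x=\frac{j\varepsilon}6\log n$ then gives
$$R\big(\varphi_T>n^{t-\varepsilon/6}\big)\le\exp(-c_\varepsilon\,j\log n/k)$$
for a constant $c_\varepsilon>0$.

At most $\ell^{2j}$ sets have $j$ arcs, and $\log\ell=o(\log n/k)$. The probabilities therefore sum to $o(1)$, and Lemma 4.7 applies. ∎

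## 5 Binary hypothesis testing

**Matching algorithm.** The test accepts a row $x$ of $\mathbf A$ and a row $y$ of $\mathbf B$ as a pair when $G(x,y)\ge\log n$. Throughout this section, $s$ attains the maximum defining $F$. Since $\psi(0)=\psi(1)=0$ and $F>0$, we have
$$0<s<1,\qquad \psi(s)=(1+s)F,\qquad \psi'(s)=F.$$

### 5.1 Achievability analysis

*Proof of Theorem 3.* By Markov's inequality, a true pair is rejected with probability at most $n^se^{-\psi(s)}$. A false pair has law $P_X\otimes P_Y$, and is accepted with probability at most $n^{s-1}e^{-\psi(s)}$. The expected number of errors is at most $2(ne^{-F})^{1+s}=o(1)$. ∎

### 5.2 Converse analysis

Assume the hypotheses of Theorem 4. By (1), $\sum_i\rho_i^2\le2I=O(\log n)$. We will insert two users whose four rows are exchangeable. Lemma 5.1 chooses the law of each pair of rows. Lemma 5.2 lets us correct the marginal of one row without disturbing that of its partner.

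**Lemma 5.1.** *Let $Q$ now have density $q=p\,e^{\psi(s)-sG}$. It is a centered Gaussian law with independent coordinates, each symmetric in $x,y$ and positively correlated. Moreover,*
$$D(Q\|P)=F,\qquad D(Q\|P_X\otimes P_Y)=2F,\qquad \Sigma_Q\preceq2\,\mathrm{Id},\qquad \Sigma_Q\preceq o(\log n)\,\Sigma.$$

*Proof.* We have $\mathbb E_QG=\psi'(s)=F$, which gives both divergences. The identity $\Sigma_Q^{-1}=(1-s)\Sigma^{-1}+s\,\mathrm{Id}$ gives the remaining claims, provided $1/(1-s)=o(\log n)$.

To check this, assume $s\ge0.9$. Since $\psi'(s)>0$, some $y=\rho_i^2$ satisfies
$$\frac{sy}{1-s^2y}<f(a_i)\le\frac y{2(1-y)}.$$
Hence $2s(1-y)<1-s^2y\le(1-y)+2(1-s)$, and so $1-y\le2.5(1-s)\le1/4$. Substituting back gives $f(a_i)>0.15/(1-s)$. By hypothesis, $f(a_i)=o(\log n)$. ∎

Let $\Omega=\{x:\sum_i\rho_i^2x_i^2\le n\}$. Let $P'$ be $P$ conditioned on $\Omega^2$, and let $\pi$ be the common law of its two rows.

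**Lemma 5.2.** *For large $n$, we have $P\le P'\le2P$ on $\Omega^2$ and $\pi\ge P_X/2$ on $\Omega$. There is a signed kernel $U_X$, taking bounded functions on $\Omega$ to functions on $\Omega^2$, such that*
$$\mathbb E_{P'}[U_Xh\mid X]=h(X)-\textstyle\int h\,d\pi,\qquad \mathbb E_{P'}[U_Xh\mid Y]=0.$$
*Its absolute value has norm $n^{o(1)}$, both from $L^\infty(\pi)$ to $L^\infty(P')$ and from $L^1(\pi)$ to $L^1(P')$. The same holds for a kernel $U_Y$ with the rows exchanged.*

*Proof.* Put $\eta=1-\max_i\rho_i$, so that $\eta\ge n^{-o(1)}$. Consider the Markov chain with kernel $P_{Y|X}$, started in $\Omega$. In the norm defining $\Omega$, one step contracts by a factor $1-\eta$ and adds noise of mean square at most $2I$. It therefore leaves $\Omega$ with probability at most $2I/(\eta^2n)\le n^{-1+o(1)}$. Together with $P_X(\Omega^c)\le2I/n$, this proves the first claims.

After $j$ steps from $x\in\Omega$, coordinate $i$ has law $\mathcal N(\rho_i^jx_i,1-\rho_i^{2j})$. The relative entropy to $P_X$ is at most $(1-\eta)^{2j-2}(n/2+I)$. This is $o(1)$ at
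$$j_0=1+\lceil\eta^{-1}\log n\rceil=n^{o(1)}.$$

Let $K=P'_{Y|X}$, the same kernel conditioned to stay in $\Omega$. The two chains can be coupled for $j_0$ steps with failure probability $o(1)$. By Pinsker's inequality, any two laws $K^{j_0}(x,\cdot)$ are thus within total variation distance $1/2$.

It follows that the kernel $|K^j(x,\cdot)-\pi|$ has mass at most $2^{1-\lfloor j/j_0\rfloor}$, which bounds its norm on $L^\infty(\pi)$. By reversibility, the same bound holds on $L^1(\pi)$. With $h^\circ=h-\int h\,d\pi$, define
$$(U_Xh)(x,y)=\sum_{j\ge0}\big[K^{2j}h^\circ(x)-K^{2j+1}h^\circ(y)\big].$$
Both required norms are at most $4j_0$. Conditioned on $X$, the sum telescopes to $h^\circ(X)$. Conditioned on $Y$, every term vanishes. ∎

*Proof of Theorem 4.* Let $R$ be the centered Gaussian law on $(X_0,Y_0,X_1,Y_1)$ under which every two rows have law $Q$. It exists because, in each coordinate, the common correlation is positive.

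Put $\delta=\varepsilon/2$. Restrict $R$ to the event that all four rows lie in $\Omega$ and all six pairs satisfy
$$q\le n^{1-\delta}p,\qquad q\le n^{2-\delta}p_Xp_Y.$$
The resulting measure $R'$ is invariant under permutations of the rows, hence ambiguous. Its mass $w$ is $1-o(1)$, by Lemmas 5.1 and A.1 and by Markov's inequality for $\Omega$.

Let $h_j$ be the density, relative to $P'$, of the marginal of $R'$ on user $j$. For $V,V'\in\{X,Y\}$, let $h_{VV'}$ be the density, relative to $\pi\otimes\pi$, of its marginal on $(V_0,V_1')$. All these functions have integral $w$, and
$$h_j\le n^{1-\delta},\qquad h_{VV'}\le4n^{2-\delta}.$$
Integrating out one variable of $h_{VV'}$ gives a conditional expectation of $h_0$ or $h_1$, which is at most $n^{1-\delta}$. Define
$$g'(z_0,z_1)=h_0(z_0)+h_1(z_1)-w+\sum_{V,V'}\big[(U_V\otimes U_{V'})h_{VV'}\big](z_0,z_1).$$

Under $P'\otimes P'$, the conditional mean of $g'$ given $Z_j$ is $h_j$. Given $(V_0,V_1')$, only the corresponding term of the sum survives, and it becomes $h_{VV'}$ centered in both variables. The first three terms restore what the centering removes. Thus $g'\,(P'\otimes P')$ and $R'$ agree on all six pairs of rows.

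Let $g$ be the density of this signed measure relative to $P^2$. In each tensor term, use the $L^1$ bound of Lemma 5.2 for a user that is integrated out, and the $L^\infty$ bound for a user that is held fixed. Since $P'\le2P$, the bounds on $h_j$ and $h_{VV'}$ show that $g$ is light. Lemma 4.6 completes the proof. ∎

## 6 Arbitrary coupling

*Proof of Theorem 5.* For the converse, divide the users into independent triples indexed by $\mathbb Z_3$, drawing any remaining users independently from $P$. Within a triple, let the coordinates be independent Gaussian vectors with identity covariance inside each database.

In coordinate $i$, let the covariance of $X_j$ and $Y_{j'}$ be $\rho_i$ if $j-j'\in\{0,1\}$, and $-\rho_i/2$ otherwise. This cross-covariance matrix $C$ satisfies $CC^\top=\frac94\rho_i^2\,\mathrm{Id}$, so the law exists when $\rho_i\le2/3$. It is ambiguous, because $\Phi$ replaces $j-j'$ by $1-(j-j')$. Lemma 4.4 bounds the success probability by $2^{-\lfloor n/3\rfloor}$.

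For achievability, put $x_u=X_u/\sqrt d$ and $y_u=Y_u/\sqrt d$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, uniformly in $u,u'$,
$$\langle x_u,x_{u'}\rangle=\mathbf 1\{u=u'\}+o(1),\quad \langle y_u,y_{u'}\rangle=\mathbf 1\{u=u'\}+o(1),\quad \langle x_u,y_u\rangle=\rho+o(1).$$
Up to terms that cancel in (2), $G$ is a positive multiple of the inner product. An augmenting cycle therefore satisfies
$$\sum_j\langle x_j+x_{j+1},y_j\rangle\ge(2\rho-o(1))\,\ell. \tag{7}$$

Any four of the $y_j$ are orthonormal up to $o(1)$. So a sum of at most four terms of (7) is bounded, up to $o(1)$, by the nuclear norm of the matrix with the corresponding rows $x_j+x_{j+1}$.

For whole cycles of lengths $2,3,4$, these norms tend to $2$, $4$ and $2+2\sqrt2$. Each is at most $4\ell/3$. For four consecutive terms of a longer cycle, the norm tends to
$$2\sum_{j=1}^4\cos(j\pi/10)<5.32<16/3.$$
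Averaging over windows, the left side of (7) is at most $(4/3+o(1))\ell$ for every cycle. This contradicts $\rho>2/3$. ∎

## Appendix A: Additional lemmas

**Lemma A.1.** *Let $R$ and $R_*$ be nondegenerate centered Gaussian laws with $\Sigma_R\preceq\Lambda\Sigma_{R_*}$ and $\Lambda\ge1$. Put $D=D(R\|R_*)$. There is an absolute constant $c>0$ such that, for all $x>0$,*
$$R\Big(\log\frac{dR}{dR_*}>D+x\Big)\le\exp\Big(-\frac{cx^2}{\Lambda(D+x)}\Big).$$

*Proof.* Let $\lambda_j\in(0,\Lambda]$ be the eigenvalues of $\Sigma_{R_*}^{-1}\Sigma_R$. Under $R$, the log density minus $D$ is distributed as $\frac12\sum_j(\lambda_j-1)(\xi_j^2-1)$, with the $\xi_j$ independent standard normals. We have $|\lambda_j-1|\le\Lambda$ and
$$D=\frac12\sum_j(\lambda_j-1-\log\lambda_j)\ge\frac1{4\Lambda}\sum_j(\lambda_j-1)^2.$$
Bernstein's inequality for subexponential variables gives the claim. ∎

**Lemma A.2.** *For $L\ge6$ and $r\in(0,1)$, there is a nondegenerate centered Gaussian vector $(V_j)_{j\in\mathbb Z_L}$, invariant under rotations and reflections, with unit variances and $\operatorname{Cov}(V_j,V_{j+1})=r$. Its covariance $\Gamma_S$ on a nonempty set $S$ has the following properties.*

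*(i) If $L=2kN$, $N\ge2$ and $|S|\le2k$, then $\det\Gamma_S\ge(1-r^2)^{|S|-1+2k/\log N}$.*

*(ii) For fixed $L$ and $r\to0$, the ratio $-r^{-2}\log\det\Gamma_S$ tends to the number of adjacent pairs in $S$.*

*Proof.* By continuity, choose $c\in(0,1)$ with $(c+c^{L-1})/(1+c^L)=r$. Then $c\le r$. Put $\beta=(1-c^L)/(1+c^L)$. Let $V$ solve the cyclic recursion
$$V_{j+1}=cV_j+\xi_{j+1},$$
where the $\xi_j$ are independent centered normals of variance $\beta(1-c^2)$.

Then $V_j=(1-c^L)^{-1}\sum_{u=0}^{L-1}c^u\xi_{j-u}$ has variance one. The identity $\operatorname{Var}(V_1-cV_0)=\beta(1-c^2)$ shows that the adjacent correlation is $r$. It also gives $\beta(1-c^2)\ge\operatorname{Var}(V_1\mid V_0)=1-r^2$. The covariance is symmetric and circulant, which gives the invariances.

Let $S$ have $t$ points, with cyclic gaps $\gamma_1,\dots,\gamma_t$. Across a gap $\gamma$ starting at $j$, the variable $V_{j+\gamma}-c^\gamma V_j$ has variance $\beta(1-c^{2\gamma})$. These $t$ variables are independent. They are obtained from $V_S$ by a linear map whose determinant has absolute value $1-c^L$. Hence
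$$\det\Gamma_S=(1-c^L)^{-2}\prod_{u=1}^t\beta\,(1-c^{2\gamma_u}).$$
As $r\to0$, we have $c/r\to1$ and $\beta=1-O(r^L)$. This proves (ii).

For (i), the largest gap is at least $N$, and each of the other factors is at least $1-r^2$. With $y=c^{2N}$,
$$\det\Gamma_S\ge(1-r^2)^{t-1}\frac{1-y}{1-y^{2k}}\ge(1-r^2)^{t-1}e^{-2ky}.$$
Finally, $y\log N\le\sum_{j=1}^Nr^{2j}/j\le-\log(1-r^2)$. ∎
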